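# A Staircase Law for Greedy Tokenization

Claude

*Autonomous unpublished manuscript*

## Abstract

GreedTok selects tokens one at a time and encodes text by applying them in that order, whereas the objective it targets allows every word to be segmented optimally. We ask how much additional vocabulary GreedTok needs to catch up with the best $k$ tokens. When those tokens have length at most a fixed $\ell\ge3$, we determine the answer exactly. With $k^\alpha$ tokens, the worst-case ratio of token counts tends to $2$ for $1<\alpha<3/2$, to $3/2$ for $3/2<\alpha<7/4$, to $4/3$ for $7/4<\alpha<2$, and to $1$ for $\alpha>2$. Each drop is located within a constant factor, and Byte-Pair Encoding obeys the same law. Finally, we show that better training cannot lower the last exponent. Over a three-letter alphabet, every ordered vocabulary may need $\Omega(k^2/\log^3k)$ tokens to match $k$ optimally applied tokens of length $O(\log k)$.

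## 1 Introduction

A tokenizer represents text with a fixed vocabulary, and the number of tokens it emits governs the cost of running a language model. Lim, Tan, Choo and Lauw [LTCL25] formulate vocabulary selection as the problem Tok: choose $k$ strings that minimize the token count of a corpus under optimal segmentation. Their algorithm GreedTok repeatedly commits to the string that saves the most tokens. Unlike Byte-Pair Encoding (BPE) [Gag94, SHB16], it may join any number of tokens in one step.

Lim et al. observe that GreedTok puts an order on its tokens, although Tok calls for none. An early token can block a better segmentation, and later tokens must make up the loss. The natural remedy is to let the algorithm run longer. *How many tokens does GreedTok need to do the work of the best $k$?*

**Contributions.** We determine the whole trade-off between the exponent of the budget and the worst-case token count.

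**C1. An exact staircase.** Fix $\ell\ge3$. Compare GreedTok with $k^\alpha$ tokens against any set of $k$ tokens of length at most $\ell$, singletons included. As $k\to\infty$, the worst-case ratio of token counts has the following limits (Theorem 1).

| Budget exponent | $1<\alpha<\frac32$ | $\frac32<\alpha<\frac74$ | $\frac74<\alpha<2$ | $\alpha>2$ |
|---|---|---|---|---|
| Worst-case ratio | $2$ | $3/2$ | $4/3$ | $1$ |

The limits are the same for BPE. They are also the same if the corpus is afterwards re-segmented optimally with the learned vocabulary.

**C2. Thresholds for short words.** If the competing tokens spell each word in at most two, three or four parts, the worst-case budget for a ratio of $1+\varepsilon$ is $\Theta(k^{3/2})$, $\Theta(k^{7/4})$ or $\Theta(k^2)$, respectively (Corollary 7).

**C3. A lower bound for every token order.** No method of choosing and ordering $k^\alpha$ tokens for GreedTok's encoder guarantees a ratio below $2/\alpha-o(1)$ against tokens of length $O(\log k)$ (Theorem 8). This includes all merge lists. The exponent $3/2$ for two-part words is also unavoidable (Theorem 9).

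**Related work.** At equal budgets, the token count is NP-hard to approximate within any constant [KWKP26], and even within $n^{1-\varepsilon}$ on corpora of length $n$ [BHPV26, IMMP26]. Bastan et al. [BHPV26] give an algorithm that exceeds both the budget and the token count by a factor $O(\sqrt w\log n)$, where $w$ is the maximum word length.

Guarantees for the greedy algorithms mostly concern the number of tokens *saved* [KV24, BXB26a, BXB26b]. They do not bound the ratio of tokens *remaining*, which can be $\Omega(n)$ for BPE at equal budgets [KV24]. The closest result to ours is by Baliga, Xie and Byju [BXB26a, Theorem 6], who show that GreedTok and BPE can trail the $k$-token optimum with a budget of $(2-\varepsilon)k$. We raise this budget to $k^{2-o(1)}$, for every token order, and prove that the exponent is tight. A small example separating merge lists from partial merges appears in [KV24].

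Several of our tools are known. Lemmas 2 and 3 appear in essentially this form in [BXB26a], and the frequency bound is standard for pair merging [NR08]. The ratio $2$ follows from them by familiar counting, so our contribution lies in the later steps and the lower bounds. We also use the degree-splitting idea of [AYZ97], product instances like those for relational joins [AGM13], and a periodicity argument related to the cyclic-string bound for sampling schemes [KGM+25].

**Outline of paper.** Section 2 states the problem and the main theorem. Sections 3 and 4 prove its upper and lower bounds. Section 5 treats arbitrary token orders, and Section 6 concludes.

**Notation.** Following [LTCL25], we use lower case for numbers, upper case for strings and bold for sets. The set $\mathbf A\mathbf A'$ consists of all concatenations of a member of $\mathbf A$ with a member of $\mathbf A'$. The sets $\mathrm{Pre}(\mathbf A)$ and $\mathrm{Suf}(\mathbf A)$ consist of the nonempty prefixes and suffixes of members of $\mathbf A$.

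## 2 A formulation of the catch-up problem

A corpus is a finite set $\mathbf W$ of words with positive integer counts. Whenever we count objects in a corpus, each word is weighted by its count.

A *reference* is a set $\mathbf R$ of at most $k$ strings of length at most $\ell$ that contains all singletons. Fix a shortest segmentation of each word into members of $\mathbf R$. We call its parts *cells* and write $m$ for the total number of cells. Thus $m$ is the value of $\mathbf R$ in Tok. Counting singletons in $k$ changes the budget by at most a factor of two when the alphabet is no larger than the budget.

A word $W$ has gaps $0,\dots,|W|$. The state of the encoder is a set of gaps called *cuts*, initially all of them. A *piece* is the text between consecutive cuts, and a *pair* is two consecutive pieces. An occurrence of a string is *valid* if both of its ends are cuts.

To *apply* a string, scan its occurrences from left to right and delete the interior cuts of each one that is valid when reached. An *ordered vocabulary* is a list of distinct strings, applied one after another. This is the encoder of [LTCL25, Algorithm 4].

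At each step, GreedTok applies a string that deletes the most cuts, with all substrings as candidates. BPE merges a most frequent pair, which by Lemma 2 below amounts to applying the string that the pair spells. Ties are broken arbitrarily, and the state stays fixed once every word is one piece. Let $n_t$ be the number of pieces after $t$ steps. The corpus length is $n_0\le\ell m$.

**Problem 1 (Catch-up problem).** Given $k$, $\ell$ and $t$, how large can $n_t/m$ be?

Put
$$(\beta_0,\beta_1,\beta_2,\beta_3)=\left(1,\tfrac32,\tfrac74,2\right),\qquad(\rho_0,\rho_1,\rho_2,\rho_3)=\left(2,\tfrac32,\tfrac43,1\right).$$

**Theorem 1.** *Let $0<\varepsilon<1$. The following hold for both GreedTok and BPE.*

*(a) There is $\gamma=(2\ell/\varepsilon)^{O(1)}$ such that, for every corpus, every reference and each $j\in\{0,1,2,3\}$,*
$$t\ge\gamma k^{\beta_j}\quad\Longrightarrow\quad n_t\le(\rho_j+\varepsilon)m.$$
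*Moreover, $n_t\le m$ whenever $t\ge8k^2\ell^2\ln n_0$.*

*(b) There is $\delta=\delta(\varepsilon)>0$ such that, for each $j\in\{1,2,3\}$ and all large $k$, some corpus and reference with $\ell=3$ satisfy*
$$t\le\delta k^{\beta_j}\quad\Longrightarrow\quad n_t\ge(\rho_{j-1}-\varepsilon)m.$$
*The same lower bound holds for the optimal segmentation by the $t$ selected strings and the singletons.*

The table in C1 follows, since a corpus consisting of one cell always has ratio at least $1$.

## 3 GreedTok descends the staircase

In this section, we prove Theorem 1(a). We show that every excess token is witnessed by a local pattern, and that short patterns force some pair to spell a member of a small set. Both algorithms make such pairs rare.

### 3.1 Frequent pairs disappear

**Lemma 2.** *After any sequence of applications, all valid occurrences of a string have their cuts at the same offsets.*

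*Proof.* The ends of a valid occurrence have always been cuts, so no occurrence merged so far had either end in its interior. Its cuts have therefore been affected only by occurrences lying inside it. Their scanning order and validity depend on nothing outside it. Hence its cuts are those obtained by encoding the string as a word of its own. ∎

Let $f_t$ be the largest number of pairs that spell one string at time $t$.

**Lemma 3.** *For GreedTok and BPE, step $t+1$ deletes at least $f_t/2$ cuts. Also, $f_t\le2n_0/t$ for $t\ge1$.*

*Proof.* Take a string spelled by $f_t$ pairs. By Lemma 2, these are all of its valid occurrences. When it is applied, each merged pair blocks at most one other, so at least $f_t/2$ cuts are deleted. BPE applies such a string, and GreedTok deletes at least as many cuts.

Next, we show that $f_{t+1}\le f_t$. Let $U$ be the string applied at step $t+1$. By Lemma 2, no piece equals $U$ beforehand, and all valid occurrences of $U$ begin with the same two pieces. So at most $f_t$ pieces equal $U$ afterwards. At time $t+1$, the pairs spelling a given string all split it in the same way. If one of the two parts is $U$, there are at most $f_t$ such pairs. Otherwise, all of them existed at time $t$.

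Thus each of the first $t$ steps deletes at least $f_t/2$ cuts, which gives $tf_t/2\le n_0$. ∎

Call a set $\mathbf G$ of strings *cleared at time $t$* if $t\ge(2\ell/\varepsilon)|\mathbf G|$. Since $n_0\le\ell m$, Lemma 3 implies that
$$\text{at most }\varepsilon m\text{ pairs at time }t\text{ spell a member of a set cleared at time }t.\tag{1}$$
The set may depend on the run of the algorithm.

### 3.2 Excess tokens come from chains

Fix any state of the encoder. Split each word into *blocks* at those cell boundaries that are cuts. The *load* of a cell is the number of cuts in it, including its two ends.

A cell is *crowded* if its load $b$ is at least $3$. It then contains $b-2$ pairs, which we call *inner pairs*. A *chain of span $j$* is a sequence of $j+1\ge2$ consecutive cells of one block with loads $2,1,\dots,1,2$. Let $c_0$ be the number of inner pairs, and let $c_j$ be the number of chains of span $j\ge1$.

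**Lemma 4.** *The number of pieces is at most $m+3c_0+\sum_{j\ge1}c_j$. Moreover, $\sum_{j\ge1}jc_j\le m$.*

*Proof.* Consider a block with loads $b_1,\dots,b_r$. Its internal cell boundaries are not cuts, so it has $\sum_i b_i-1$ pieces. This exceeds $r$ by $\sum_i(b_i-1)-1$.

Delete all entries equal to $1$ from the list of loads. Move the contribution of each entry $2$ to the next remaining entry, or cancel it against the final $-1$ if there is none. An entry $0$ now carries at most $0$. An entry $2$ carries $1$ if it ends a chain and $0$ otherwise. An entry $b\ge3$ carries at most $b\le3(b-2)$. Summing over blocks proves the first claim.

For the second, a chain of span $j$ has $j$ internal cell boundaries, and no two chains share one. ∎

A chain of span $j$ contains $j+2$ consecutive pieces and hence $j+1$ pairs. Distinct chains have no pair in common, and every cell lies in at most two chains.

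### 3.3 Short chains disappear first

Let $\mathbf V_s$ consist of the singletons and the first $s$ selected strings. Every piece at time $s$ lies in $\mathbf V_s$, and $|\mathbf V_s|\le k+s$. The next lemma concerns a piece $PQ$ that crosses a cell boundary between $P$ and $Q$.

**Lemma 5.** *For every time $s$ and every $d\ge1$, there are sets $\mathbf P$ and $\mathbf G$ with*
$$|\mathbf P|\le\ell(k+s)/d,\qquad|\mathbf G|\le k\ell^2d$$
*and the following property. If $P$ is nonempty, $AP\in\mathrm{Suf}(\mathbf R)$ and $PQ\in\mathbf V_s$, then $P\in\mathbf P$ or $APQ\in\mathbf G$. The mirror statement also holds.*

*Proof.* Let $\mathbf P$ contain the nonempty strings of length at most $\ell$ that are prefixes of more than $d$ members of $\mathbf V_s$. Each member has at most $\ell$ such prefixes, which bounds $|\mathbf P|$. Let $\mathbf G$ contain all strings $APQ$ as above with $P\notin\mathbf P$. There are at most $k\ell$ choices for $AP$, then $\ell$ for $P$, and then $d$ for $PQ$. ∎

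*Proof of Theorem 1(a).* Write $x\lesssim y$ for $x\le(2\ell/\varepsilon)^{O(1)}y$. Chains and the numbers $c_j$ refer to the final time $t$. We take $\gamma$ large enough that, in each budget range, $t$ exceeds the intermediate times used below and clears the indicated sets.

**Inner pairs, for $t\ge\gamma k$.** Every inner pair spells one of at most $k\ell^2$ substrings of members of $\mathbf R$. Fix a time $s\lesssim k$ at which this set is cleared. By (1), we have $c_0\le\varepsilon m$, and at most $\varepsilon m$ cells are crowded at time $s$.

Call a chain *clean* if none of its cells was crowded at time $s$. At most $2\varepsilon m$ chains are not clean. Cuts are only ever deleted, so the two end cells of a clean chain have exactly the same cuts at times $s$ and $t$.

**Span 1, for $t\ge\gamma k^{3/2}$.** A chain of span $1$ has pieces
$$A,\quad PQ,\quad A',$$
where $AP$ is a suffix of the first cell and $QA'$ is a prefix of the second. If the chain is clean, then $PQ\in\mathbf V_s$.

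Apply Lemma 5 at time $s$ with $d=k^{1/2}$. Either the first pair $APQ$ lies in $\mathbf G$, or the second pair $PQA'$ lies in $\mathbf P\,\mathrm{Pre}(\mathbf R)$. The union of these two sets has size $\lesssim k^{3/2}$, so it is cleared at time $t$. Including the chains that are not clean, we get $c_1\le3\varepsilon m$.

**Span 2, for $t\ge\gamma k^{7/4}$.** A chain of span $2$ has pieces
$$A,\quad PQ,\quad Q'P',\quad A',$$
where $AP$ is a suffix of the first cell, $QQ'$ is the middle cell, and $P'A'$ is a prefix of the last cell. At time $s$, a clean chain had at most one additional cut, lying strictly inside $Q$ or $Q'$. We count the clean chains with no such cut inside $Q'$. The mirror argument counts the others.

For these chains, $Q'P'\in\mathbf V_s$. Apply the mirror form of Lemma 5 at time $s$ with $d=k^{3/4}$. It gives sets $\mathbf P'$ and $\mathbf G'$ with
$$|\mathbf P'|\lesssim k^{1/4},\qquad|\mathbf G'|\lesssim k^{7/4}.$$
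Choose a time $s'\ge s$ with $s'\lesssim k^{5/4}$ at which $\mathrm{Suf}(\mathbf R)\mathbf P'$ is cleared. Apply Lemma 5 at time $s'$, again with $d=k^{3/4}$. It gives sets $\mathbf P$ and $\mathbf G$ with
$$|\mathbf P|\lesssim k^{1/2},\qquad|\mathbf G|\lesssim k^{7/4}.$$
Each chain under consideration falls into one of three cases.

1. $P'\notin\mathbf P'$. Then its third pair $Q'P'A'$ lies in $\mathbf G'$.
2. $P'\in\mathbf P'$, and there is still a cut inside $Q$ at time $s'$. The pair starting at that cut at time $s'$ lies in $\mathrm{Suf}(\mathbf R)\mathbf P'$. Distinct chains give distinct pairs, since their middle cells differ.
3. $P'\in\mathbf P'$, and there is no cut inside $Q$ at time $s'$. Then $PQ\in\mathbf V_{s'}$. So either the first pair $APQ$ lies in $\mathbf G$, or the second pair $P(QQ')P'$ lies in $\mathbf P\mathbf R\mathbf P'$.

By (1) at time $s'$, Case 2 accounts for at most $\varepsilon m$ chains. We also have
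$$|\mathbf P\mathbf R\mathbf P'|\lesssim k^{1/2}\cdot k\cdot k^{1/4}=k^{7/4}.$$
So $\mathbf G\cup\mathbf G'\cup\mathbf P\mathbf R\mathbf P'$ is cleared at time $t$, and Cases 1 and 3 together account for at most $\varepsilon m$ chains. Adding the mirror case and the chains that are not clean gives $c_2\le6\varepsilon m$.

**All spans, for $t\ge\gamma k^2$.** The first pair of any chain starts in its first cell and ends in its second. It therefore lies in $\mathrm{Suf}(\mathbf R)\mathrm{Pre}(\mathbf R)$, a set of size at most $k^2\ell^2$. Hence $\sum_{j\ge1}c_j\le\varepsilon m$.

**The four ratios.** For each $i\ge1$, Lemma 4 gives
$$n_t\le\left(1+\frac1i\right)m+3c_0+\sum_{1\le j<i}c_j.$$
Use $i=1,2,3$ for the first three budgets, and Lemma 4 directly for the last. This yields $n_t\le(\rho_j+12\varepsilon)m$ for $t\ge\gamma k^{\beta_j}$. Replacing $\varepsilon$ by $\varepsilon/12$ proves the stated bounds.

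**Catching up exactly.** The same two sets show that $c_0\le k\ell^2f_t$ and $\sum_{j\ge1}c_j\le k^2\ell^2f_t$ at every time. Thus $n_t-m\le4k^2\ell^2f_t$. By Lemma 3, each step multiplies a positive excess $n_t-m$ by at most $1-1/(8k^2\ell^2)$. The excess is an integer that starts below $n_0$, so it is at most $0$ after $8k^2\ell^2\ln n_0$ steps. ∎

## 4 Every step of the staircase is attained

In this section, we prove Theorem 1(b) with corpora on which the entire greedy run can be followed.

A *template* is a sequence of $h$ positions together with variables over finite domains. Each position displays some of the variables, and each variable is displayed somewhere. We write $\langle x,y\rangle$ for a position displaying $x$ and $y$. An assignment to the variables gives a word whose letters record their position and the displayed values. The corpus $\mathbf W$ contains one copy of the word of each assignment.

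The *size* of an interval of positions is the product of the domain sizes of the distinct variables it displays. An interval of size $s$ spells $s$ different strings. Each occurs in $|\mathbf W|/s$ words, and only at that interval. Enlarging an interval cannot decrease its size.

**Lemma 6.** *Suppose all words have the same cuts. Mark some pairs, no two of which share a piece. Suppose each marked pair has size at most $s$ and each unmarked pair has size at least $hs$. Then GreedTok and BPE select all strings spelled by the marked pairs before selecting any other string.*

*Proof.* While only marked pairs are merged, each unselected string of a marked pair remains a pair in at least $|\mathbf W|/s$ words. Any other string that would delete a cut occupies at least two of the initial pieces and is not a marked pair. It therefore contains an unmarked pair and occurs in at most $|\mathbf W|/(hs)$ words. It deletes fewer than $h$ cuts in each, so it has both a smaller frequency and a smaller gain. ∎

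We call such a sequence of steps a *round*. After a round, all words again have the same cuts.

*Proof of Theorem 1(b).*

**Construction.** Fix $j\in\{1,2,3\}$ and an integer $r\ge1$. Put $h=3jr+1$ and let $q\ge h$ be an integer. Write $C(a,e,b)$ for the three positions
$$\langle u\rangle\ \langle u,w,v\rangle\ \langle v\rangle,$$
where $u,w,v$ have domain sizes $a,e,b$. Write $D$ for the three positions
$$\langle x\rangle\ \langle x,y,z\rangle\ \langle x,y,z'\rangle,$$
where $x,y$ have domain size $q$ and $z,z'$ have domain size $hq$. Every copy of a triple uses fresh variables. The templates are as follows.

| $j$ | Template | Triples |
|---|---|---|
| 1 | $E^{r}E$ | $E=C(q,h,q)$ |
| 2 | $(ED)^rE$ | $E=C(q,h^2q,q^2)$ |
| 3 | $(EFF')^rE$ | $E=C(q,h^4,q)$, $F=C(q,h^2,hq)$, $F'=C(hq,h^2,q)$ |

In each template, delete the first and the last position, leaving $h$ positions. Let $\mathbf R$ contain all letters and all strings spelled by the triples, including the two shortened ones. Then $\ell=3$ and $m\le(jr+1)|\mathbf W|$.

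For fixed $r$, we have $|\mathbf R|=\Theta(q^d)$, where $d=2,4,2$ for $j=1,2,3$. Given a large $k$, choose the largest $q$ with $|\mathbf R|\le k$, so that $q^d=\Theta(k)$.

**The greedy run.** It suffices to follow one period, from the middle position of a copy of $E$ to the middle position of the next. These positions remain singletons throughout the rounds, so every pair lies within one period.

In the table below, digits number the positions of a period and dots denote cuts. Each row lists the sizes of all its pairs, with the marked ones boxed.

| $j$ | Pieces | Pair sizes, from left to right |
|---|---|---|
| 1 | 0·1·2·3 | $hq^2,\ \boxed{q^2},\ hq^2$ |
| | 0·12·3 | $hq^3,\ hq^3$ |
| 2 | 0·1·2·3·4·5·6 | $h^2q^4,\ \boxed{q^3},\ hq^3,\ h^2q^4,\ hq^4,\ h^2q^4$ |
| | 0·12·3·4·5·6 | $h^2q^5,\ hq^5,\ h^2q^4,\ \boxed{hq^4},\ h^2q^4$ |
| | 0·12·3·45·6 | $h^2q^5,\ \boxed{hq^5},\ h^2q^5,\ h^3q^7$ |
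| | 0·123·45·6 | $h^3q^7,\ h^2q^7,\ h^3q^7$ |
| 3 | 0·1·2·3·4·5·6·7·8·9 | $h^4q^2,\ \boxed{q^2},\ h^3q^2,\ h^3q^2,\ \boxed{h^2q^2},\ h^3q^2,\ h^3q^2,\ \boxed{q^2},\ h^4q^2$ |
| | 0·12·3·45·6·78·9 | $h^4q^3,\ \boxed{h^3q^3},\ h^4q^3,\ h^4q^3,\ \boxed{h^3q^3},\ h^4q^3$ |
| | 0·123·45·678·9 | $h^7q^4,\ h^4q^4,\ h^4q^4,\ h^7q^4$ |

Since $q\ge h$, every unboxed entry is at least $h$ times every boxed entry of its row. By Lemma 6, each row with a box leads to the next row in one round.

After the last round, each word has $(j+1)r+1$ pieces, which we call *final*. Every pair of final pieces has size at least $q^3$, $q^7$ or $q^4$, respectively. In each case this is $q^{d\beta_j}$.

**Counting tokens.** A string selected after the rounds contains a pair of final pieces, so it occurs in at most a $q^{-d\beta_j}$ fraction of the words. Hence, after $t$ steps, all but a $tq^{-d\beta_j}$ fraction of the words contain no such string. In these words, every occurrence of a selected string lies inside a final piece. This is also true if the rounds have not finished by step $t$.

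Every segmentation by the selected strings and the singletons therefore has at least
$$\left(1-tq^{-d\beta_j}\right)\frac{(j+1)r+1}{jr+1}\,m\tag{2}$$
tokens. The fraction tends to $1+1/j=\rho_{j-1}$ as $r$ grows. Choose $r$ so that it exceeds $\rho_{j-1}-\varepsilon/2$. Since $q^{d\beta_j}=\Theta(k^{\beta_j})$, a sufficiently small $\delta$ completes the proof. ∎

**Example 1.** For $j=r=1$, the words are
$$\langle u,w,v\rangle\ \langle v\rangle\ \langle u'\rangle\ \langle u',w',v'\rangle.$$
The reference stores the two halves, which takes $k=\Theta(q^2)$ tokens. The middle pair is slightly more frequent than either half, so GreedTok merges it first and leaves three pieces. Any further merge must store a whole half together with an independent letter of the other half. There are $\Theta(k^{3/2})$ such strings on either side.

**Corollary 7.** *Fix $\ell\ge3$ and $0<\varepsilon<1/4$, and allow each word at most $a$ cells. The smallest budget that guarantees $n_t\le(1+\varepsilon)m$ is $\Theta(k^{3/2})$ for $a=2$, $\Theta(k^{7/4})$ for $a=3$, and $\Theta(k^2)$ for every $a\ge4$.*

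*Proof.* Every chain has span at most $a-1$, so the upper bounds follow from Lemma 4 and the estimates of Section 3.3. For the lower bounds, use (2) with $r=1$ and $j=\min(a-1,3)$. The fraction there is at least $5/4$. ∎

## 5 No token order catches up sooner

On the corpora of Section 4, the reference tokens would work in any order, and the greedy algorithms fail to select them. We now show that on other corpora, the encoder alone forces the exponent $2$. By Lemma 2, these bounds also cover every merge list, after dropping the merges that do nothing on the corpus.

**Theorem 8.** *Let $p>\ell\ge2$ be integers and put $k=(\ell+2)2^{\ell-1}+3$. There are a corpus over three letters and a reference such that every ordered vocabulary of at most $2^{p-1}/(3p)$ strings produces at least*
$$\left(1-\frac2{3p}\right)\frac{2\ell}{p}\,m$$
*pieces. Consequently, as $\ell\to\infty$:*

1. *For fixed $\alpha\ge1$, the best ordered vocabulary of $k^\alpha$ strings can have ratio at least $2/\alpha-o(1)$.*
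2. *Producing at most $m$ pieces can require $\Omega(k^2/\log^3k)$ strings.*

*Proof.*

**Construction.** Put $r=6p^3\ell$. The corpus contains one copy of $(\#V)^r$ for each $V\in\{0,1\}^{p-1}$. The reference contains the three singletons and all strings of length $\ell$ with at most one $\#$. It has $k$ members and splits each word into $rp/\ell$ cells.

**Observation.** A string of length at least $p$ occurs in at most one word, because its first $p$ letters determine $V$. So in at least a $1-1/(3p)$ fraction of the words, only vocabulary strings shorter than $p$ occur. Fix such a word. It has fewer than $p^2$ distinct substrings of these lengths, so fewer than $p^2$ applications affect it.

**The cuts stay periodic.** Let $U$ be one of these strings. There is a residue $z$ modulo $p$ such that no occurrence of $U$ has a gap congruent to $z$ in its interior. If $U$ has no $\#$, take $z=0$. Otherwise, all occurrences of $U$ start at one residue, and we take that residue.

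Applying $U$ therefore acts independently on the windows $[z+ip,\,z+(i+1)p]$, by the same rule on each complete window. It follows that if the cuts are $p$-periodic on $[a,b]$ before the application, they are $p$-periodic on $[a+p,\,b-p]$ after it. Initially every gap is a cut, so the final cuts are $p$-periodic on $[p^3,\,rp-p^3]$.

**Counting tokens.** Every piece is shorter than $p$, so each period of this interval has at least two cuts. The word thus has at least
$$2(r-2p^2)\ge2r\left(1-\frac1{3p}\right)$$
pieces. Summing over these words gives a ratio of at least $(1-\frac1{3p})^2\cdot\frac{2\ell}p$, which proves the main claim.

For the first consequence, take the least $p>\ell$ with $2^{p-1}/(3p)\ge k^\alpha$. Then $p=(\alpha+o(1))\ell$. For the second, take $p=2\ell-1$. The ratio is then at least $(1-\frac2{3p})(1+\frac1p)>1$, and $2^{p-1}/(3p)=\Omega(k^2/\log^3k)$. ∎

The second consequence is tight up to logarithmic factors. List, in any order, all substrings of members of $\mathbf R$ and all members of $\mathrm{Suf}(\mathbf R)\mathrm{Pre}(\mathbf R)$. There are at most $2k^2\ell^2$ of these. Once a string has been applied, no pair ever spells it again. So no inner pair or chain survives, and Lemma 4 gives at most $m$ pieces.

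The exponent for two-cell words is forced by the encoder as well.

**Theorem 9.** *Over $\sigma\ge3$ letters, there are a corpus and a reference with $k=\sigma^2$, $\ell=2$ and two cells per word on which every ordered vocabulary of $t$ strings produces at least*
$$\left(\frac76-\frac{t}{6\binom\sigma3}\right)m$$
*pieces.*

*Proof.* Take one copy of each word $abca$ with $a,b,c$ distinct. The reference contains the singletons and all strings of two distinct letters. The words form $2\binom\sigma3$ classes $\{abca,\,bcab,\,cabc\}$, each with six cells. A string of length at least three occurs in at most one class.

Suppose $i$ vocabulary strings of length at least three occur in a class. If $i\ge1$, at most $i$ of its words are single pieces, so the class has at least $6-i\ge7-2i$ pieces.

If $i=0$, each word has at least two pieces. Let $bc$ be the first of $ab,bc,ca$ in the vocabulary, renaming the letters if necessary. Then $abca$ ends with the three pieces $a,bc,a$. If none of the three is listed, it has four pieces. Either way, the class has at least seven.

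The total is at least $14\binom\sigma3-2t$, while $m=12\binom\sigma3$. ∎

**Example 2.** Over the 256 bytes, this reference has 65,536 tokens. Every ordered vocabulary that matches it has at least $\binom{256}3=2{,}763{,}520$ strings, although each word is only four bytes long.

## 6 Conclusion

We determined how additional vocabulary repairs greedy tokenization in the worst case. The ratio of token counts falls from $2$ to $3/2$, $4/3$ and $1$ at budgets of order $k^{3/2}$, $k^{7/4}$ and $k^2$. GreedTok's freedom to join many pieces at once leaves all three thresholds where they are for BPE.

**Other encoders.** The quadratic cost comes from committing to merges, and it is not a computational barrier. At most $k\ell^3/\varepsilon$ strings of length at most $\ell$ occur at least $\varepsilon m/(k\ell)$ times. They spell all but $\varepsilon m/\ell$ cells, so under optimal segmentation they give at most $(1+\varepsilon)m$ tokens. Also, left-to-right longest match is optimal for suffix-closed dictionaries [CK96], so it matches $\mathbf R$ with at most $k\ell$ tokens. Theorem 8 thus gives a nearly quadratic separation between ordered and longest-match encoders.

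**Future extensions.** For $1<\alpha<2$ and $\ell=k^{o(1)}$, the worst-case ratio of the best ordered vocabulary lies between $2/\alpha$ and our staircase. We have not determined it. The same interval is open for GreedTok on a fixed alphabet.

**Limitations.** Our results are worst-case statements and do not predict the loss on natural text. The budgets in Theorem 1(a) carry a factor polynomial in $\ell$. The corpora of Section 4 use alphabets of size $\Theta(k)$, whereas Theorem 8 needs only three letters.

## References

[AGM13] A. Atserias, M. Grohe and D. Marx. Size bounds and query plans for relational joins. *SIAM Journal on Computing*, 2013.

[AYZ97] N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[BHPV26] A. Bastan, X. He, A. Pavan and N. V. Vinodchandran. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074, 2026.

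[BXB26a] K. Baliga, A. Xie and A. Byju. GreedTok is a 0.3287-approximation, and greedy tokenizers lose order $1/\log k$ on fixed alphabets. arXiv:2611.07346, 2026.

[BXB26b] K. Baliga, A. Xie and A. Byju. Greedy BPE with replacement counts achieves the tight approximation ratio $(1-e^{-2})/2$. arXiv:2611.08671, 2026.

[CK96] M. Cohn and R.ary Khazan. Parsing with suffix and prefix dictionaries. *Data Compression Conference*, 1996.

[Gag94] P. Gage. A new algorithm for data compression. *The C Users Journal*, 1994.

[IMMP26] A. R. Ion, R. Mateiu, A. Miclaus and A. Popa. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348, 2026.

[KGM+25] B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu and T. J. Treangen. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics*, 2025.

[KV24] L. Kozma and J. Voderholzer. Theoretical analysis of byte-pair encoding. arXiv:2411.08671, 2024; ESA 2026.

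[KWKP26] V. Kastreva, P. Whittington, D. Komm and T. Pimentel. Tokenisation is not in APX. arXiv:2611.34938, 2026.

[LTCL25] J. P. Lim, S. Tan, D. Choo and H. W. Lauw. A partition cover approach to tokenization. *NeurIPS*, 2025. arXiv:2501.06246.

[NR08] G. Navarro and L. Russo. Re-Pair achieves high-order entropy. *Data Compression Conference*, 2008.

[SHB16] R. Sennrich, B. Haddow and A. Birch. Neural machine translation of rare words with subword units. *ACL*, 2016.
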